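\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbb X}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Wopt}{\mathcal W_\sigma}
\newcommand{\Ent}{\mathcal E}
\newcommand{\PPP}{\operatorname{PPP}}
\newcommand{\Pois}{\operatorname{Poisson}}
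\newcommand{\Bern}{\operatorname{Bernoulli}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Screened Likelihood Coins and the Optimal Small-Noise Complexity of Exact Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many forward calls are needed for an exact draw from a Bayesian posterior with Gaussian observation errors when the forward map is a black box that returns Bernoulli events. For every prior-predictive law, every fixed error correlation and all small noise levels $\sigma$, the optimal work has order $H(1+\Ent)/Z$. Here $Z$ is the evidence, $H$ is the prior mean of a truncated inverse squared misfit, and $\Ent$ is the entropy of the distribution of $H$ over dyadic scales. The leading constant is one whenever $\Ent\to\infty$. The upper bound comes from a multiscale screening test whose bias is removed exactly by a Bernoulli factory. The lower bound holds for all adaptive samplers. If the local predictive dimension is $d$, the optimal work per draw has order $\sigma^{-2}$ for $d<2$, $\sigma^{-2}\log(1/\sigma)\log\log(1/\sigma)$ for $d=2$, and $\sigma^{-d}$ for $d>2$, and we identify the leading constant for $d\ge2$. The corresponding rates of Deng and Yang are $\sigma^{-4}$, $\sigma^{-4}\log(1/\sigma)$ and $\sigma^{-d-2}$. The new orders remain optimal if any fixed total-variation error below one is allowed.
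\end{abstract}

\section{Introduction}

In a Bayesian inverse problem the data are linked to the unknown by a forward map that can rarely be evaluated exactly \citep{Stuart2010}. Some forward observables can nevertheless be written as probabilities of events that are easy to simulate, for instance through a Feynman--Kac formula. A Bernoulli factory turns such coins into a coin whose probability is a prescribed function of theirs \citep{KeaneOBrien1994,NacuPeres2005,Huber2016}. \citet{DengYang2026} built a factory for the Gaussian likelihood and used it to thin a prior Poisson point process, obtaining independent posterior draws with no discretization error.

Their main result, Theorem~3.11 with Corollary~3.12, gives the small-noise work of that sampler. It assumes independent errors of variance $\sigma^2$ and a small-ball law: the prior probability of a squared misfit below $t$ behaves like $t^\alpha$, so that $2\alpha$ is a local predictive dimension. The rates are sharp for their algorithm. They leave open how much work the sampling problem itself requires.

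We answer this question. The expected numbers of forward calls per posterior draw have the following orders.
\begin{center}
\begin{tabular}{lll}
\toprule
regime & \citet{DengYang2026} & optimum over all samplers (Theorem~\ref{thm:rates})\\
\midrule
$0<\alpha<1$ & $\sigma^{-4}$ & $\sigma^{-2}$\\
$\alpha=1$ & $\sigma^{-4}\log(1/\sigma)$ & $\sigma^{-2}\log(1/\sigma)\log\log(1/\sigma)$\\
$\alpha>1$ & $\sigma^{-2\alpha-2}$ & $\sigma^{-2\alpha}$\\
\bottomrule
\end{tabular}
\end{center}
One exact sampler attains the whole right-hand column without knowing $\alpha$, and the errors may be correlated. For $\alpha>1$ it spends a bounded mean number of coins on each prior candidate, however small the noise is.

These rates are cases of a formula that needs no small-ball law. Let $h$ be the inverse squared misfit in a suitable norm, truncated at $(2\sigma^2)^{-1}$. Let $H$ be its prior mean, $\Ent$ the entropy of the shares of $H$ contributed by the dyadic ranges of $h$, and $Z$ the evidence. Theorem~\ref{thm:main} shows that the optimal work is
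\[
 \Theta\Bigl(\frac HZ(1+\Ent)\Bigr),
 \qquad\text{and}\qquad
 \{1+o(1)\}\,\frac HZ\,\Ent\quad\text{when }\Ent\to\infty,
\]
uniformly over all prior-predictive laws.

The sampler first subjects a candidate to a sequential test that discards poor fits cheaply. It then divides out the unknown probability of passing that test. Screening followed by a correction is the idea behind delayed acceptance \citep{ChristenFox2005} and lazy ABC \citep{Prangle2016}. In those methods the continuation probability can be evaluated, whereas here the correction must itself be generated from coins. Factories for smooth functions are studied by \citet{NacuPeres2005}, \citet{HoltzEtAl2011} and, for several coins, \citet{Taylor2026}. Their tail bounds concern a fixed target function. We need a mean cost that is uniform over targets which concentrate at scale $\sigma$ and are exponentially small elsewhere.

The iterated logarithm and the entropy both have precedents in sequential testing. The first goes back to \citet{Farrell1964}; see also \citet{RobbinsSiegmund1974} and \citet{AgrawalEtAl2025}. The second is an analogue of the gap entropy that \citet{ChenLi2016} introduced for best-arm identification. Their conjecture on its role was recently proved by \citet{AronowEtAl2026} and \citet{YaoEtAl2026}. Closest to our lower bound is the work of \citet{ChenLiQiao2017}, who prove an entropy bound, up to a constant factor, for a sign test with small error probability, and embed that test in a problem with many arms. We follow this outline. The test induced by a posterior sampler, however, may discard even a perfect fit with probability close to one, and our argument has to cover this case without losing the constant. For a different oracle, exact evaluations of a Lipschitz tilt of a Gaussian measure, \citet{VenceNogueira2026} also finds that exact and approximate sampling have the same order of cost.

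\paragraph{Contributions and scope.}
We give an exact correction for arbitrary screening tests, matching upper and lower work bounds for every prior-predictive law, and optimal leading constants for $\alpha\ge1$. For $\alpha<1$ we determine the order only. As in \citet{DengYang2026}, work is the number of forward calls. Auxiliary randomness and real arithmetic are free; in our construction this includes evaluating Fourier transforms of known functions. We make no claim about running time at moderate noise. The lower bounds treat the forward map as a black box and do not restrict methods that exploit a particular equation.

Section~\ref{sec:model} defines the optimal work. Section~\ref{sec:coins} constructs the likelihood coin, and Section~\ref{sec:lower} develops the tools for the lower bounds. The complexity theorems are stated and proved in Section~\ref{sec:optimal}, and Section~\ref{sec:conclusion} concludes. Routine analytic estimates are collected in the appendices.

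\section{Posterior sampling from forward coins}
\label{sec:model}

We first specify the oracle and the class of competing samplers, and then the quantities in which their work will be expressed.

\subsection{Bernoulli access and optimal work}

Let $\mu_0$ be an atomless prior on a standard Borel space $\X$. These two regularity conditions are used only for the lower bounds. The forward map is a measurable function $p:\X\to\I:=[0,1]^J$, and $\rho=p_\#\mu_0$ is the prior-predictive law. Fix data $y\in(0,1)^J$ and an error covariance $\sigma^2\Sigma$ with $\Sigma\succ0$. For $z\in\R^J$ put
\[
 a=\frac1{2\sigma^2},\qquad
 \|z\|_\Sigma^2=z^\top\Sigma^{-1}z,\qquad
 \xi(z)=\sqrt a\,\|z-y\|_\Sigma,\qquad
 L(z)=e^{-\xi(z)^2}.
\]
The evidence is $Z=\int L\dd\rho>0$, and the posterior is $\mu^y(\mathrm dq)=Z^{-1}L(p(q))\,\mu_0(\mathrm dq)$. We always take $a\ge1$. Constants denoted by $C$ may change from line to line and may depend on $J$, $y$, $\Sigma$ and the fixed parameters of the statement at hand. They never depend on $a$ or $z$, and before Section~\ref{subsec:rates} they do not depend on $\rho$.

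\begin{definition}[Optimal work]
A \emph{call} at $(q,j)$ returns a fresh $\Bern(p_j(q))$ variable. A \emph{sampler} uses a random seed and the previous replies to decide, measurably, either to make another call or to halt and output a point of $\X$. Let $W$ be its number of calls. The sampler is \emph{exact} if, for every measurable $p$, it halts almost surely and its output has law $\mu^y$. Define
\[
 \Wopt(\rho)=\inf_{\text{exact samplers}}\ \sup_{p:\ p_\#\mu_0=\rho}\E_pW .
\]
\end{definition}

The queried points and the output need not be prior draws. A competing sampler may be tuned to $\rho$, but it must stay exact if that tuning is wrong. Theorem~\ref{thm:approx} drops this last requirement.

A \emph{likelihood coin with factor} $c\in(0,1]$ is a procedure that calls coins with unknown probabilities $z_1,\ldots,z_J$ and succeeds with probability $cL(z)$, for every $z\in\I$. Let $T(z)$ be its mean number of calls. Testing independent prior draws until the first success gives an exact sampler, and Wald's identity gives
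\begin{equation}
 \E_pW=\frac1{cZ}\int T\dd\rho .
 \label{eq:wald}
\end{equation}
The same coin thins $\PPP(\gamma\mu_0/c)$ into $\PPP(\gamma Z\mu^y)$; see \citet{Kingman1993} and \citet[Theorem~2.2]{DengYang2026}. This costs $(\gamma/c)\int T\dd\rho$ calls on average and retains $\gamma Z$ atoms on average. Hence \eqref{eq:wald} is also the work per expected atom used by Deng and Yang.

\subsection{Misfit scales and their entropy}

With $v_j=y_j(1-y_j)$, define
\[
 x_j(z)=\frac{z_j-y_j}{\sqrt{2v_j}},\qquad
 r(z)=\max_j|x_j(z)|,\qquad
 h(z)=\min\{a,r(z)^{-2}\}.
\]
Note that $h\ge1/C$ on $\I$. For $z$ near $y$, the number $r(z)^2$ is asymptotically the largest Kullback--Leibler information that one call provides for distinguishing $z$ from $y$. Put
\[
 K=\lfloor\log_2a\rfloor,\qquad
 k(z)=\max\{0,\lfloor\log_2h(z)\rfloor\},\qquad
 S_k=\{z\in\I:k(z)=k\}.
\]
The \emph{shells} $S_0,\ldots,S_K$ partition $\I$. Finally, set
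\begin{equation}
 H=\int h\dd\rho,\qquad
 w_k=\frac1H\int_{S_k}h\dd\rho,\qquad
 \Ent=\sum_{k=0}^Kw_k\log\frac1{w_k},
 \label{eq:HE}
\end{equation}
with natural logarithms and $0\log(1/0)=0$.

\section{Screened likelihood coins for Gaussian observations}
\label{sec:coins}

A \emph{screen} is a randomized procedure that makes a bounded number of adaptive calls to the coins $z_1,\ldots,z_J$ and then passes or rejects. We write $\tau$ for its number of calls and $s(z)$ for its pass probability. Following a pass by a coin of probability $cL(z)/s(z)$ gives a likelihood coin. We show that this second coin costs $O(a)$ calls, and then design a screen that a poor fit seldom passes.

Two elementary lemmas are needed, both proved in Appendix~\ref{app:analytic}. Throughout, $\nu$ is a multi-index with $|\nu|\le J+3$.

\begin{lemma}
\label{lem:poly}
Suppose that a screen makes at most $n$ calls, where $n\ge1$. Then $s$ is a polynomial, and $|\partial^\nu s|\le Cn^{|\nu|}$ within sup-norm distance $1/n$ of $\I$. If $D\subset(0,1)^J$ is compact, then for $z\in D$ and $u\in\mathbb C^J$,
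\begin{gather}
 |s(z+u)|^2\le s(z)e^{C_Dn|u|^2},\qquad
 |s(z+u)-s(z)|^2\le e^{C_Dn|u|^2}-1,
 \label{eq:shift}\\
 |\partial^\nu s(z)|\le C_Dn^{|\nu|/2}s(z)^{1/2}.
 \label{eq:deriv}
\end{gather}
The constants do not depend on the screen or on $n$.
\end{lemma}

\begin{lemma}
\label{lem:fourier}
Let $g\in C^{J+3}(\R^J)$ be real and compactly supported. Put $\tilde g(x)=g(y+x/\sqrt a)$ and $\|g\|_*=\sum_{|\nu|\le J+3}\int|\partial^\nu\tilde g|$. With at most $Ca$ calls on average, one can generate a real variable $Y$ such that $|Y|\le C\|g\|_*$ and $\E_zY=g(z)$ for every $z\in\I$. Here $C$ depends only on $J$.
\end{lemma}

We also use the linear factory of \citet{Huber2016}. Given $\theta>1$, $\eps\in(0,1/2]$ and a coin of unknown probability $u\le(1-\eps)/\theta$, it produces a $\theta u$-coin from at most $9.5\,\theta/\eps$ flips on average. It turns signed estimators into coins by the subtraction device of \citet{NacuPeres2005}. Suppose that $|Y|\le b$ and $\E Y\ge\beta$, with known $0<\beta\le b/2$. One copy of $Y$ yields a coin of probability $(1-\E Y/b)/2$. Doubling this probability and taking the complement yields
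\begin{equation}
 \text{an $(\E Y/b)$-coin from at most $19b/\beta$ copies of $Y$ on average.}
 \label{eq:signed}
\end{equation}
By Wald's identity, the mean number of calls is the mean number of copies times the mean cost of one copy.

\subsection{A factory under a Gaussian envelope}

A direct use of \eqref{eq:signed} for $L$ would be exponentially expensive, because $\min_\I L$ is exponentially small in $a$. We therefore split the target into annular pieces and give each piece a positive floor adapted to its size.

\begin{proposition}
\label{prop:envelope}
Fix $\Gamma\ge2$. Suppose that $f\in C^{J+3}(\R^J)$ satisfies
\begin{equation}
 |\partial^\nu f|\le\Gamma a^{|\nu|/2}e^{-0.9\xi^2}\ \text{ on }\R^J,
 \qquad
 \Gamma^{-1}e^{-\xi^2}\le f\le1-\Gamma^{-1}\ \text{ on }\I .
 \label{eq:envelope}
\end{equation}
Then an exact $f(z)$-coin can be generated with at most $Ca$ calls on average, for every $z\in\I$. The constant depends on $f$ only through $\Gamma$.
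\end{proposition}

\begin{proof}
\emph{Gates.} Choosing at random between a call and a fair bit gives a coin of probability $1/4+z_j/2$. Flip $\lceil Ba\rceil$ such coins for each $j$, and let $\hat z_j$ be twice their average minus $1/2$. For an integer $\ell\ge1$, \emph{gate} $\ell$ passes if $\xi(\hat z)\le\ell+2$. Its pass probability $\pi_\ell(z)$ makes sense for all $z\in U:=[-1/4,5/4]^J$, where the modified coins have probabilities in $[1/8,7/8]$. Hoeffding's inequality gives
\[
 \Pp_z\bigl(\sqrt a\,\|\hat z-z\|_\Sigma>t\bigr)\le2Je^{-B't^2},\qquad z\in U,
\]
with $B'$ proportional to $B$. Fix $B$ so that $B'\ge10$ and $2Je^{-B'}\le1/(4\Gamma)$. Then, on $U$,
\begin{equation}
 \pi_\ell\ge1-\frac1{4\Gamma}\quad\text{if }\xi\le\ell+1,
 \qquad
 \pi_\ell^{1/2}\le Ce^{-5(\xi-\ell-2)_+^2}\le Ce^{\frac54(\ell+2)^2-\xi^2}.
 \label{eq:gates}
\end{equation}
The last step uses $(u+v)^2\le\frac54u^2+5v^2$. Applying \eqref{eq:deriv} to the modified coins gives $|\partial^\nu\pi_\ell|\le Ca^{|\nu|/2}\pi_\ell^{1/2}$ on $U$, uniformly in $\ell$.

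\emph{Decomposition.} Let $\beta_\ell=e^{-3\ell^2/2}$ and $G=\sum_{\ell\ge R}\beta_\ell\pi_\ell$. The integer $R\ge2$ will be large and independent of $a$. Since $\sum_\ell\beta_\ell e^{5(\ell+2)^2/4}<\infty$, for large $R$ we have
\[
 |\partial^\nu G|\le\Gamma^{-1}a^{|\nu|/2}e^{-\xi^2}\quad\text{on }U.
\]
In particular, $0\le G\le f$ on $\I$. Fix a smooth nonincreasing $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The functions
\[
 \chi_R=\psi(\xi-R),\qquad
 \chi_\ell=\psi(\xi-\ell)-\psi(\xi-\ell+1)\quad(\ell>R)
\]
form a smooth partition of unity with $|\partial^\nu\chi_\ell|\le Ca^{|\nu|/2}$. On the support of $\chi_\ell$ we have $\xi\le\ell+1$, and also $\xi\ge\ell-1$ if $\ell>R$. Fix a smooth cutoff $\zeta$ equal to $1$ on $\I$ and supported in the interior of $U$. Put $g_\ell=\zeta(f-G)\chi_\ell/\pi_\ell$, extended by zero. On $\I$ we have $g_\ell\ge0$ and
\begin{equation}
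 f=\sum_{\ell\ge R}\pi_\ell f_\ell,\qquad f_\ell:=\beta_\ell+g_\ell\ge\beta_\ell .
 \label{eq:decomp}
\end{equation}

\emph{Coins for the pieces.} Leibniz's rule, \eqref{eq:envelope} and the first bound in \eqref{eq:gates} give
\[
 \|g_\ell\|_*\le C\ell^Je^{-0.9(\ell-1)^2}\qquad(\ell>R),
\]
with $C$ independent of $R$. Put $t_\ell=e^{-0.8\ell^2}$ for $\ell>R$ and $t_R=1-\sum_{\ell>R}t_\ell$. If $R$ is large, Lemma~\ref{lem:fourier} gives, for every $\ell>R$, an unbiased estimator of $f_\ell$ bounded in absolute value by $t_\ell$. By \eqref{eq:signed}, an $(f_\ell/t_\ell)$-coin then costs at most $Ca\,t_\ell/\beta_\ell$ calls.

For the central piece, on $\I$,
\[
 f_R\le\beta_R+\frac{1-1/\Gamma}{1-1/(4\Gamma)}\le\beta_R+1-\frac3{4\Gamma}.
\]
Thus $f_R/t_R\le1-1/(2\Gamma)$ for large $R$. Now fix $R$. Then $\|g_R\|_*\le C$, so $f_R$ has an unbiased estimator bounded by a constant $b\ge2$. Apply \eqref{eq:signed}, followed by the linear factory with multiplier $b/t_R$ and margin $1/(2\Gamma)$. This gives an $(f_R/t_R)$-coin at cost $Ca$.

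\emph{Assembly.} Draw $\ell\ge R$ with probability $t_\ell$. Return one if gate $\ell$ passes and an independent $(f_\ell/t_\ell)$-coin succeeds. By \eqref{eq:decomp} the success probability is $f(z)$. The mean cost is at most
\[
 Ca\Bigl(1+\sum_{\ell>R}t_\ell^2/\beta_\ell\Bigr)
 =Ca\Bigl(1+\sum_{\ell>R}e^{-0.1\ell^2}\Bigr).\qedhere
\]
\end{proof}

\subsection{Exact correction of a screen}

The next theorem asks only that the screen be short and that it pass a perfect fit with probability bounded below.

\begin{theorem}[Exact correction]
\label{thm:correct}
Fix $0<c<c'\le1$. There are $\kappa\in(0,1]$, $C$ and $a_0$ with the following property. If $a\ge a_0$, every screen with at most $\kappa a$ calls and $s(y)\ge c'$ can be completed to a likelihood coin with factor $c$ and mean cost
\[
 T(z)\le\E_z\tau+Ca\,s(z)+C/a,\qquad z\in\I .
\]
\end{theorem}

\begin{proof}
With probability $a^{-2}$, skip the screen and declare a pass. The pass probability becomes $\bar s=a^{-2}+(1-a^{-2})s$, and $\max\{s,a^{-2}\}\le\bar s\le1$ on $\I$. By Lemma~\ref{lem:poly} with $n=a$, for large $a$ we have $\bar s\ge a^{-2}/2$ within distance $a^{-4}$ of $\I$. Choose a smooth cutoff $\zeta_a$ supported in that neighborhood, equal to $1$ on $\I$, with $|\partial^\nu\zeta_a|\le Ca^{4|\nu|}$. We verify \eqref{eq:envelope} for
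\[
 f=c\,\zeta_aL/\bar s ,
\]
with $\Gamma$ independent of $a$ and of the screen. Proposition~\ref{prop:envelope} then supplies an $f$-coin. Running it after each pass gives success probability $cL$ and mean cost at most $\E_z\tau+Ca\,\bar s(z)$, as required.

Clearly $f\ge cL$ on $\I$. Also $|\partial^\nu L|\le Ca^{|\nu|/2}e^{-0.95\xi^2}$ everywhere. Fix a compact neighborhood $D\subset(0,1)^J$ of $y$. Once $\kappa a\ge1$, taking $u=y-z$ in \eqref{eq:shift} gives, on $D$,
\begin{equation}
 s\ge(c')^2e^{-C_1\kappa\xi^2},\qquad
 s\ge c'-\bigl(e^{C_1\kappa\xi^2}-1\bigr)^{1/2},
 \label{eq:slower}
\end{equation}
where $C_1$ does not depend on $\kappa$. Choose $t$ with $e^{-t/2}\le(c')^2/2$, and then $\kappa$ so small that
\[
 (J+4)C_1\kappa\le0.05,\qquad (e^{C_1\kappa t}-1)^{1/2}\le(c'-c)/2 .
\]
On $D$, the first bound in \eqref{eq:slower} gives $f\le1/2$ where $\xi^2\ge t$. The second gives $f\le2c/(c+c')<1$ where $\xi^2\le t$. By \eqref{eq:deriv},
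\[
 |\partial^\nu(1/\bar s)|\le Ca^{|\nu|/2}\bar s^{-J-4}\le Ca^{|\nu|/2}e^{0.05\xi^2}\quad\text{on }D,
\]
and Leibniz's rule gives the derivative bounds for $f$ there.

Outside $D$ we have $\xi^2\ge a/C$. The first assertion of Lemma~\ref{lem:poly} bounds the derivatives of $\zeta_a/\bar s$ by a fixed power of $a$. Hence $|\partial^\nu f|\le a^Ce^{-0.95\xi^2}\le\frac12e^{-0.9\xi^2}$ outside $D$ for large $a$. This completes the verification.
\end{proof}

\subsection{A multiscale screen}

The screen examines the misfit at successively finer scales. Weights $\delta_k$ distribute the risk of rejecting a perfect fit among these scales. A small pilot sample chooses the component to be tested and the length of the test, so that the factor $\log(1/\delta_k)$ is paid essentially once.

\begin{proposition}
\label{prop:screen}
Fix $\eps\in(0,1)$ and $\kappa\in(0,1]$. There are $C$ and $a_0$ such that, for $a\ge a_0$ and any $\delta_0,\ldots,\delta_K\ge0$ with $\sum_k\delta_k\le1$, some screen with at most $\kappa a$ calls satisfies $s(y)\ge1-\eps$ and, for all $z\in\I$,
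\[
 \E_z\tau\le h(z)\Bigl\{(1+\eps)\log\frac1{\delta_{k(z)}}+C\Bigr\},
 \qquad a\,s(z)\le Ch(z).
\]
\end{proposition}

\begin{proof}
Let $\eta\in(0,1/20]$ be small in terms of $\eps$ and $y$. Put $b=\max_jv_j^{-1/2}$ and
\[
 \lambda_k=\lambda_*+\min\Bigl\{k,\ K-k,\ \min_l\bigl(\log(1/\delta_l)+|k-l|\bigr)\Bigr\},
 \qquad
 \lambda_*=\max\Bigl\{\log\frac6\eps,\frac{b^2}{\eta^3}\Bigr\}.
\]
Then $|\lambda_k-\lambda_l|\le|k-l|$ and $\sum_ke^{-\lambda_k}\le6e^{-\lambda_*}\le\eps$.

The screen has stages $k=0,\ldots,K-K_0$, each using fresh calls. Stage $k$ begins with a \emph{pilot} of $B2^k$ calls per component, with empirical means $\hat z$. Call the pilot \emph{accurate} if
\[
 \max_j|x_j(\hat z)-x_j(z)|\le\tfrac12\eta2^{-k/2}.
\]
By Chebyshev's inequality we can fix the integer $B$ so that this has probability at least $1-\eta$ for all $k$ and $z$. Write $\hat r=r(\hat z)$. If $\hat r<2^{-k/2}$, the stage ends. Otherwise choose $j$ with $|x_j(\hat z)|=\hat r$ and perform a \emph{confirmation}: put
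\begin{equation}
 \theta=(1-3\eta)\hat r,\qquad m=\bigl\lceil\lambda_k(1+b\theta)/\theta^2\bigr\rceil,
 \label{eq:confirm}
\end{equation}
average $m$ new calls of component $j$ to obtain $\bar X$, and reject if
\begin{equation}
 \operatorname{sign}(x_j(\hat z))\,\frac{\bar X-y_j}{\sqrt{2v_j}}\ge\theta .
 \label{eq:reject}
\end{equation}
The screen passes if no stage rejects.

Under $z=y$, Bernstein's inequality bounds the probability of \eqref{eq:reject}, given the pilot, by $\exp\{-m\theta^2/(1+b\theta)\}\le e^{-\lambda_k}$. Thus $s(y)\ge1-\eps$. A confirmation at stage $k$ uses at most $(3+2b)\lambda_k2^k$ calls. The total number of calls is therefore at most
\[
 \sum_{k\le K-K_0}\{BJ+(3+2b)(\lambda_*+K-k)\}2^k\le\kappa2^K\le\kappa a
\]
for a large constant $K_0$. If $h(z)=a$, the remaining claims follow at once.

Suppose then that $h=h(z)=r^{-2}$, where $r=r(z)$, and put $l=k(z)$. We have $h<2^{l+1}$ and $2^l\le\max\{1,h\}$. An accurate pilot at stage $k$ has the following consequences.
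\begin{itemize}
\item If $k\le l-2$, then $r\le\frac12 2^{-k/2}$ and no confirmation takes place.
\item If $k\ge l-1$, then $r>\frac12 2^{-k/2}$ and the pilot error is at most $\eta r$. A confirmation, if it takes place, has $\theta\ge(1-4\eta)r$ and hence
\begin{equation}
 m\le(1-4\eta)^{-2}\lambda_k(h+b\sqrt h)+1 .
 \label{eq:mgood}
\end{equation}
The left side of \eqref{eq:reject} has mean at least $\hat r-\eta r\ge\theta+\eta\hat r$ and variance at most $b^2/m$. Since $m\hat r^2\ge\lambda_*$, the confirmation rejects with probability at least $1-b^2/(\lambda_*\eta^2)\ge1-\eta$.
\item If $k\ge l+2$, then $\hat r\ge(1-\eta)\sqrt2\,2^{-k/2}$, so a confirmation does take place.
\end{itemize}
The probability of no rejection before stage $k$ is therefore at most $P_k:=10^{-(k-l-2)_+}$. In particular, $s(z)\le P_{K-K_0+1}\le C2^{l-K}\le Ch/a$.

The pilots cost at most $BJ\sum_kP_k2^k\le Ch$ on average. Confirmations after inaccurate pilots cost at most
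\[
 \eta(3+2b)\sum_kP_k2^k(\lambda_l+|k-l|)\le C_2\eta\lambda_lh,
\]
where $C_2$ depends only on $y$. Each confirmation after an accurate pilot ends the screen with conditional probability at least $1-\eta$, so their mean number is at most $1/(1-\eta)$. By \eqref{eq:mgood}, their mean cost is at most
\[
 \frac{h+b\sqrt h}{(1-4\eta)^2}\Bigl\{\frac{\lambda_l}{1-\eta}+\sum_{k\ge l-1}P_k|k-l|\Bigr\}+2
 \le\frac{\lambda_lh}{(1-4\eta)^2(1-\eta)}+Ch .
\]
Here we used $\lambda_l\le\lambda_*+l\le C\sqrt h$. For small $\eta$ the three contributions sum to at most $(1+\eps)\lambda_lh+Ch$. Finally, $\lambda_l\le\lambda_*+\log(1/\delta_l)$.
\end{proof}

\begin{corollary}
\label{cor:coin}
Fix $\eps\in(0,1/2)$. For all large $a$ and any weights as in Proposition~\ref{prop:screen}, Algorithm~\ref{alg:main} is an exact sampler. For every forward map it satisfies
\begin{equation}
 \E_pW\le\frac HZ\Bigl\{\frac{1+\eps}{1-2\eps}\sum_{k=0}^Kw_k\log\frac1{\delta_k}+C\Bigr\}.
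 \label{eq:upper}
\end{equation}
\end{corollary}

\begin{proof}
Take $\kappa$ from Theorem~\ref{thm:correct} with $c=1-2\eps$ and $c'=1-\eps$. Correct the screen of Proposition~\ref{prop:screen} and insert the resulting cost in \eqref{eq:wald}.
\end{proof}

\begin{algorithm}[t]
\caption{Exact posterior draw from a screened likelihood coin}
\label{alg:main}
\begin{algorithmic}[1]
\State Draw $Q\sim\mu_0$. All calls below are made at $Q$.\label{step:start}
\State With probability $a^{-2}$, go to step~\ref{step:correct}.
\For{$k=0,\ldots,K-K_0$}
 \State Form $\hat z$ from $B2^k$ calls per component.
 \If{$r(\hat z)\ge2^{-k/2}$}
  \State Run the confirmation \eqref{eq:confirm}. If \eqref{eq:reject} holds, go to step~\ref{step:start}.
 \EndIf
\EndFor
\State Generate a coin of probability $(cL/\bar s)(p(Q))$ as in Theorem~\ref{thm:correct}.\label{step:correct}
\State Output $Q$ if it succeeds. Otherwise go to step~\ref{step:start}.
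\end{algorithmic}
\end{algorithm}

\section{Lower bounds for adaptive samplers}
\label{sec:lower}

A general sampler may compare candidates, return to old ones, and choose new points in the light of earlier replies. We reduce it to a sequential test acting on a single point, and then show that such a test cannot be cheap on many shells at once.

\subsection{Reduction to a weighted test}

A \emph{test} uses a random seed and the previous replies to call the coins $z_1,\ldots,z_J$ sequentially. It makes $\tau\le\infty$ calls. Let $\mathcal F_n$ be generated by the seed and the first $\tau\wedge n$ replies. A \emph{weighted test} is the family of measures $M_z$ on $\mathcal F_\infty$ obtained by multiplying the laws of a test by a positive constant that does not depend on $z$. Its cost is $T(z)=\int\tau\dd M_z$.

Let $\kl$ denote the Bernoulli relative entropy, and put
\[
 d(z,z')=\max_j\kl(z_j,z'_j),\qquad \phi(u,v)=u\log(u/v)-u+v.
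\]
For $n\le\infty$ and $E\in\mathcal F_n$,
\begin{equation}
 \bigl(\sqrt{M_z(E)}-\sqrt{M_{z'}(E)}\bigr)^2
 \le\phi\bigl(M_z(E),M_{z'}(E)\bigr)
 \le d(z,z')\int(\tau\wedge n)\dd M_z .
 \label{eq:kl}
\end{equation}
The first inequality is $\log t\le t-1$ at $t=\sqrt{v/u}$. The second is the usual change-of-measure bound; compare \citet{KaufmannEtAl2016}. For probability measures it follows from the chain rule for relative entropy, data processing, and $\kl(u,v)=\phi(u,v)+\phi(1-u,1-v)\ge\phi(u,v)$. It extends to weighted tests by homogeneity. We also recall that $\kl(u,v)\le(u-v)^2/\{v(1-v)\}$.

\begin{proposition}
\label{prop:reduction}
Suppose that a sampler has $\E_pW\le\overline W<\infty$ whenever $p_\#\mu_0=\rho$. There are a weighted test and events $A\subset A^+$ such that
\[
 \int T\dd\rho\le Z\overline W,\qquad
 M_z(A^+\setminus A)=0\quad\text{for $\rho$-a.e. }z,
\]
and the following statements hold.
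\begin{enumerate}
\item[(a)] If the output is within total-variation distance $\Delta$ of $\mu^y$ whenever $p_\#\mu_0=\rho$, then $Z^{-1}M_z(A)\rho(\mathrm dz)$ is a probability measure within distance $\Delta$ of $Z^{-1}L(z)\rho(\mathrm dz)$.
\item[(b)] If the sampler is exact, then $M_z(A)\le L(z)\le M_z(A^+)$ for \emph{every} $z\in\I$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Random relabelling.} Identify $(\X,\mu_0)$ with $[0,1)$ under Lebesgue measure by a Borel isomorphism \citep[Theorem~17.41]{Kechris1995}. Let $F:[0,1)\to\I$ be measurable. In the \emph{ideal run} for $F$, each distinct point that is queried or output receives, at its first appearance, an independent uniform \emph{label} $u$ and the forward value $F(u)$.

To approximate this run by actual forward maps, take independent uniform $U_0,\ldots,U_{n-1}$. Give $q$ the label $nq+U_{\lfloor nq\rfloor}\bmod1$, and let $p^{(n)}(q)$ be the value of $F$ at that label. For every realization of the $U_i$, the label map preserves Lebesgue measure. So $p^{(n)}$ has the same predictive law as $F$, and the label of a posterior draw has density proportional to $L\circ F$.

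The run on $p^{(n)}$ can be coupled with the ideal run so that they agree until two distinct points appear in the same cell $[i/n,(i+1)/n)$. The law of the ideal run does not depend on $n$. Hence the probability of such a collision within any fixed number of steps tends to zero as $n\to\infty$. Letting the number of steps increase, we obtain, for every Borel set $I\subset[0,1)$,
\begin{equation}
\begin{aligned}
 \E_{\rm ideal}W&\le\liminf_n\E_{p^{(n)}}W,\\
 \Pp_{\rm ideal}(\text{halts with output label in }I)&\le\liminf_n\Pp_{p^{(n)}}(\text{output label in }I),
\end{aligned}
\label{eq:ideal}
\end{equation}
where the right sides are averaged over the $U_i$.

\emph{The weighted test.} Choose $F$ with law $\rho$. Then $\E_{\rm ideal}W\le\overline W$. The ideal run thus halts almost surely, and its number $N\le W+1$ of distinct points has a finite mean $\bar N$. Let $\Pp_{i,z}$ be the law of the run in which the $i$th distinct point has value $z$ and the others have independent values of law $\rho$. On pairs consisting of an index $i$ and a run, define
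\[
 M_z=Z\sum_{i\ge1}\Pp_{i,z}(\,\cdot\cap\{N\ge i\}).
\]
Regard $i$, the sampler's seed, and the values and reply sequences of all the other points as the seed of a test. The event $\{N\ge i\}$ depends only on this seed. So $M_z$ is a weighted test of total mass $Z\bar N$, in which $\tau$ counts the calls at the $i$th point. Let $A$ be the event that the sampler outputs that point. Let $A^+$ be the union of $A$ and the event that the sampler never halts.

Averaging $\Pp_{i,z}$ over $z\sim\rho$ recovers the ideal run. Therefore $\int T\dd\rho=Z\,\E_{\rm ideal}W$ and $\int M_z(A^+\setminus A)\,\rho(\mathrm dz)=0$, and $Z^{-1}M_z(A)\rho(\mathrm dz)$ is the law of the output value. Statement (a) follows from \eqref{eq:ideal}.

\emph{Planting a rare value.} Suppose the sampler is exact, and fix $z\in\I$ and $t\in(0,1)$. Let $F_t(u)=z$ for $u<t$ and $F_t(u)=F((u-t)/(1-t))$ otherwise. The evidence of $F_t$ is $Z_t=(1-t)Z+tL(z)$. Call a point \emph{marked} if its label is below $t$.

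In the ideal run for $F_t$, the halting runs without marked points have total probability $\E(1-t)^N\ge1-t\bar N$, where the expectation refers to the ideal run for $F$. The halting runs with exactly one marked point have measure $Z^{-1}t(1-t)^{N-1}\dd M_z$. Apply \eqref{eq:ideal} to $F_t$, first with $I=[0,t)$ and then with $I=[t,1)$. Exactness gives
\begin{align*}
 \frac tZ\int_A(1-t)^{N-1}\dd M_z&\le\frac{tL(z)}{Z_t},\\
 1-t\bar N+\frac tZ\int_{(A^+)^c}(1-t)^{N-1}\dd M_z&\le1-\frac{tL(z)}{Z_t}.
\end{align*}
Cancel the ones, divide by $t$ and let $t\downarrow0$. By monotone convergence, $M_z(A)\le L(z)$ and $M_z(A^+)=Z\bar N-M_z((A^+)^c)\ge L(z)$.
\end{proof}

\subsection{The number of cheap scales}

The total mass of the weighted test can be arbitrarily large, because a sampler may abandon most of its candidates regardless of their fit. The following bound does not involve that mass.

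\begin{lemma}
\label{lem:count}
Let $0<\eta\le1/20$ and $\lambda\ge1$. Consider a weighted test, an event $E_0$ and a point $y'$ with $M_{y'}(E_0)\ge1$. Let $z^1,\ldots,z^n$ lie in distinct shells other than $S_0$, and write $h_i=h(z^i)$. Suppose that, for all $i$,
\[
 M_{z^i}(E_0)\le\eta,\qquad
 \max\{d(z^i,y'),d(y',z^i)\}\le\frac{1+\eta}{h_i},\qquad
 T(z^i)\le\lambda h_i .
\]
Then $n\le C_\eta e^{(1+7\eta)\lambda}$, where $C_\eta$ depends only on $\eta$.
\end{lemma}

\begin{proof}
Order the points so that $2\le h_1<\cdots<h_n$. We use the first point to control the mass that survives under $y'$. By \eqref{eq:kl} for the pair $(z^1,y')$, every event $E$ satisfies $M_{y'}(E)\le2M_{z^1}(E)+4\lambda$. Applying this to the tail events of $\tau$ gives
\begin{equation}
 M_{y'}(\tau>h_1)\le6\lambda,\qquad
 \int(\tau\wedge u)\dd M_{y'}\le6\lambda u\quad\text{for integers }u\ge h_1 .
 \label{eq:survive}
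\end{equation}
Put
\[
 u_i=\Bigl\lfloor\frac{\eta^2h_i}{12\lambda}\Bigr\rfloor,\qquad
 E_i=\{u_i<\tau\le\lambda h_i/\eta\}.
\]
If $u_i<h_1$, then $h_i<24\lambda h_1/\eta^2$. The shells are distinct, so there are at most $C_\eta\log(2\lambda)$ such indices. Discard them.

For a remaining index, the event $E=E_0\cup\{\tau>u_i\}$ belongs to $\mathcal F_{u_i}$, and $M_{y'}(E)\ge1$. Apply \eqref{eq:kl} to the pair $(y',z^i)$ at time $u_i$. By \eqref{eq:survive} its right side is at most $12\lambda u_i/h_i\le\eta^2$. Hence $M_{z^i}(E)\ge(1-\eta)^2$. Both $E_0$ and $\{\tau>\lambda h_i/\eta\}$ have $M_{z^i}$-mass at most $\eta$, so
\[
 M_{z^i}(E_i)\ge1-4\eta .
\]
Now apply \eqref{eq:kl} to the pair $(z^i,y')$ and the event $E_i$, with $n=\infty$. Since $\phi(u,v)\ge u\log(1/v)-1$, we get
\begin{equation}
 M_{y'}(E_i)\ge\exp\Bigl\{-\frac{(1+\eta)\lambda+1}{1-4\eta}\Bigr\}\ge e^{-2}e^{-(1+6.25\eta)\lambda}.
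 \label{eq:window}
\end{equation}
On $E_i$ we have $\tau>h_1$ and $\eta\tau/\lambda\le h_i<12\lambda\tau/\eta^2$. Each outcome therefore belongs to at most $C_\eta\log(2\lambda)$ of the events $E_i$. By \eqref{eq:survive},
\[
 \sum_iM_{y'}(E_i)\le6\lambda\,C_\eta\log(2\lambda).
\]
Comparison with \eqref{eq:window} proves the lemma, because $\lambda\log(2\lambda)\le C_\eta e^{0.75\eta\lambda}$.
\end{proof}

The divergence hypothesis holds on all but boundedly many shells. Indeed, $\kl(u,u')=\{1+o(1)\}(u-u')^2/(2v_j)$ as $u,u'\to y_j$. Both $d(z,y')$ and $d(y',z)$ are thus at most $\{1+o(1)\}\{r(z)+r(y')\}^2$ as $z,y'\to y$. Given $\eta$ and $R\ge0$, we can therefore fix $K_1\ge1$ such that, if $\xi(y')\le R$ and $K_1\le k(z)\le K-K_1$, then
\begin{equation}
 \max\{d(z,y'),d(y',z)\}\le\frac{1+\eta}{h(z)}
 \qquad\text{and}\qquad L(z)\le\eta .
 \label{eq:middle}
\end{equation}
To see this, note that such a point has $h(z)=r(z)^{-2}$ and $2^{K_1-1}/a\le r(z)^2\le2^{-K_1}$, while $r(y')^2\le CR^2/a$.

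\section{Optimal small-noise complexity}
\label{sec:optimal}

We now match the two sides, first for an arbitrary prior-predictive law and then under a small-ball condition.

\subsection{Arbitrary prior-predictive laws}

\begin{theorem}[Optimal work]
\label{thm:main}
Fix $y\in(0,1)^J$, $\Sigma\succ0$ and $\eps\in(0,1)$. There are $C<\infty$ and $\sigma_0>0$ such that, for every probability measure $\rho$ on $[0,1]^J$ and every $\sigma\le\sigma_0$,
\[
 \frac HZ\max\Bigl\{\frac1C,\ (1-\eps)\Ent-C\Bigr\}
 \le\Wopt(\rho)\le
 \frac HZ\bigl\{(1+\eps)\Ent+C\bigr\}.
\]
In particular, $\Wopt(\rho)\asymp H(1+\Ent)/Z$ uniformly in $\rho$, and $\Wopt(\rho)\sim H\Ent/Z$ whenever $\Ent\to\infty$.
\end{theorem}

\begin{proof}
For the upper bound, use \eqref{eq:upper} with $\delta_k=w_k$ and a smaller value of $\eps$.

For the lower bound, take an exact sampler whose worst-case work $\overline W$ is finite and apply Proposition~\ref{prop:reduction}. We have $M_y(A^+)\ge1$. For $\rho$-almost every $z$ we have $M_z(A)=M_z(A^+)=L(z)$, and we consider only such $z$.

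If $L(z)\le1/2$, apply \eqref{eq:kl} to $(z,y)$ and $A^+$. Since $d(z,y)\le2r(z)^2\le2/h(z)$, we get $T(z)\ge h(z)/C$. If $L(z)>1/2$, choose $z'$ with $L(z')=1/4$. Both points are within $C/\sqrt a$ of $y$, so for large $a$ we have $z'\in\I$ and $d(z,z')\le C/a$. As $M_{z'}(A)\le1/4$, inequality \eqref{eq:kl} gives $T(z)\ge a/C\ge h(z)/C$. Integrating yields $Z\overline W\ge H/C$.

Next let $\Lambda_k$ be the $\rho$-essential infimum of $T/h$ on $S_k$, with $\Lambda_k=\infty$ if $\rho(S_k)=0$. Take $\eta=\eps/20$. Lemma~\ref{lem:count} with $y'=y$ and $E_0=A^+$, together with \eqref{eq:middle}, shows that
\[
 \#\{k:\Lambda_k<\lambda\}\le2K_1+C_\eta e^{(1+7\eta)\lambda},\qquad\lambda\ge1 .
\]
Summing over integers $\lambda$ gives the Kraft-type inequality $\sum_ke^{-(1+8\eta)\Lambda_k}\le C$. By Jensen's inequality,
\[
 \Ent-(1+8\eta)\sum_{k:w_k>0}w_k\Lambda_k
 =\sum_{k:w_k>0}w_k\log\frac{e^{-(1+8\eta)\Lambda_k}}{w_k}\le\log C .
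\]
Hence $Z\overline W\ge\int T\dd\rho\ge H\sum_{k:w_k>0}w_k\Lambda_k\ge H\{(1-\eps)\Ent-C\}$. For the last assertion of the theorem, note that $\Ent\le\log(K+1)$, so $\Ent\to\infty$ forces $\sigma\to0$.
\end{proof}

\subsection{The three small-ball regimes}
\label{subsec:rates}

From here on $\rho$ is fixed and constants may depend on it. The next condition is implied by Assumption~3.10 of \citet{DengYang2026}, which asks for an asymptotic equivalence.

\begin{assumption}[Two-sided small-ball bound]
\label{ass:ball}
For some $\alpha>0$, $\rho\{z:|z-y|^2\le t\}\asymp t^\alpha$ as $t\downarrow0$.
\end{assumption}

Appendix~\ref{app:ball} shows that then $Z\asymp a^{-\alpha}$ and
\begin{equation}
 \begin{array}{lll}
 0<\alpha<1:&\quad H\asymp a^{1-\alpha},&\quad w_k\le C2^{-(1-\alpha)(K-k)},\\[0.4ex]
 \alpha=1:&\quad H\asymp K,&\quad w_k\le C/K,\\[0.4ex]
 \alpha>1:&\quad H\asymp1,&\quad w_k\le C2^{-(\alpha-1)k}.
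 \end{array}
 \label{eq:regimes}
\end{equation}
For $\alpha>1$ the leading constant is the value of a testing problem that involves neither $\sigma$ nor $\Sigma$:
\[
 V(\rho)=\inf\Bigl\{\frac{\int\E_z\tau\,\rho(\mathrm dz)}{\Pp_y(\tau=\infty)}:\ \text{tests with }\Pp_y(\tau=\infty)>0\Bigr\}.
\]
Since $\Pp_z(\tau\ge1)$ does not depend on $z$, we have $V(\rho)\ge1$.

\begin{theorem}[Optimal small-noise rates]
\label{thm:rates}
Under Assumption~\ref{ass:ball}, as $\sigma\downarrow0$,
\begin{align*}
 \Wopt(\rho)&\asymp\sigma^{-2},&&0<\alpha<1,\\
 \Wopt(\rho)&\sim\frac HZ\log\log\frac1\sigma\asymp\sigma^{-2}\log\frac1\sigma\,\log\log\frac1\sigma,&&\alpha=1,\\
 \Wopt(\rho)&\sim\frac{V(\rho)}Z\asymp\sigma^{-2\alpha},&&\alpha>1 .
\end{align*}
All three orders are attained by Algorithm~\ref{alg:main} with the weights
\begin{equation}
 \delta_k=\frac15\Bigl\{\frac1{(k+1)^2}+\frac1{(K-k+1)^2}+\frac1{K+1}\Bigr\},
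 \label{eq:universal}
\end{equation}
which do not depend on $\rho$ or $\alpha$.
\end{theorem}

\begin{proof}
The weights \eqref{eq:universal} sum to less than one, so $\Ent\le\sum_kw_k\log(1/\delta_k)$. By \eqref{eq:regimes}, the right side is bounded when $\alpha\ne1$. When $\alpha=1$ it is at most $\log K+C$, while $w_k\le C/K$ gives $\Ent\ge\log K-C$. Also $\log K\sim\log\log(1/\sigma)$. Theorem~\ref{thm:main} and \eqref{eq:upper} now give every assertion except the limit $Z\Wopt(\rho)\to V(\rho)$ for $\alpha>1$. We prove this limit in two steps.

\emph{Upper limit.} Take a test with $c':=\Pp_y(\tau=\infty)>0$ and $\int\E_z\tau\,\rho(\mathrm dz)<\infty$. Fix $c\in(0,c')$ and take $\kappa$ from Theorem~\ref{thm:correct}. Run the test for at most $n=\lfloor\kappa a\rfloor$ calls and pass if $\tau>n$. This screen has $s(y)\ge c'$. By Theorem~\ref{thm:correct} and \eqref{eq:wald},
\[
 cZ\Wopt(\rho)\le\int\E_z\tau\,\rho(\mathrm dz)+Ca\int\Pp_z(\tau>n)\,\rho(\mathrm dz)+\frac Ca .
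\]
The middle term tends to zero because $\tau$ is integrable under $\int\Pp_z\,\rho(\mathrm dz)$. Letting $a\to\infty$ and then $c\uparrow c'$, and optimizing over the test, we get $\limsup Z\Wopt(\rho)\le V(\rho)$.

\emph{Lower limit.} Let $V'$ be finite and larger than $\liminf Z\Wopt(\rho)$, which we know to be finite. Along a sequence $\sigma\to0$, Proposition~\ref{prop:reduction} gives weighted tests with
\[
 \int T\dd\rho\le V',\qquad M_y(A^+)\ge1,\qquad\int M_z(A^+)\,\rho(\mathrm dz)=Z\to0 .
\]
A history $\omega$ is a finite list of components and replies. Let $z^\omega$ be the corresponding product of factors $z_j$ and $1-z_j$. The runs that begin with a nonempty history $\omega$ have mass $c_\omega z^\omega$, where $c_\omega$ is the mass of the seeds consistent with $\omega$. Since $M_z(\tau\ge1)$ does not depend on $z$, we have $c_\omega\le M_z(\tau\ge1)\le V'$. Pass to a subsequence along which every $c_\omega$ converges.

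The relations $c_{\omega,(j,0)}=c_{\omega,(j,1)}$ and $\sum_jc_{\omega,(j,0)}\le c_\omega$ persist in the limit; for the empty history set $c_\emptyset=\sum_jc_{(j,0)}$. The limits therefore define measures $M^0_z$ of total mass $c_\emptyset$, by the rule that calls component $j$ after $\omega$ with probability $c_{\omega,(j,0)}/c_\omega$. Since $T(z)=\sum_{\omega\ne\emptyset}c_\omega z^\omega$, Fatou's lemma shows that the limiting cost has $\rho$-integral at most $V'$.

For fixed $n$, the function $M_z(A^+\cap\{\tau<n\})$ is a nonnegative combination of the finitely many monomials $z^\omega$ of length below $n$. Each has a positive $\rho$-integral, because $\rho$ charges $(0,1)^J$. Thus
\[
 M_y(A^+\cap\{\tau<n\})\le C_n\int M_z(A^+)\,\rho(\mathrm dz)\to0 .
\]
As $M_y(\tau\ge n)$ is a finite sum of terms $c_\omega y^\omega$, it follows that $M^0_y(\tau\ge n)\ge1$ for every $n$. So $M^0$ is a weighted test with $M^0_y(\tau=\infty)\ge1$. Normalizing it shows that $V(\rho)\le V'$.
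\end{proof}

Multiplication by $\gamma Z$ converts these rates into the work of generating the posterior point process $\PPP(\gamma Z\mu^y)$ with the new coin. In the three regimes this work has order
\[
 \gamma\sigma^{2\alpha-2},\qquad\gamma\log(1/\sigma)\log\log(1/\sigma),\qquad\gamma .
\]
The orders in Theorem~3.11 of \citet{DengYang2026} are $\gamma\sigma^{2\alpha-4}$, $\gamma\sigma^{-2}\log(1/\sigma)$ and $\gamma\sigma^{-2}$. In the basic critical case the optimal constant has a closed form.

\begin{corollary}
\label{cor:critical}
Let $J=2$, and suppose that $\rho$ has a density near $y$ that is continuous and positive at $y$. Then
\[
 \Wopt(\rho)\sim\frac8\pi\sqrt{\frac{y_1(1-y_1)\,y_2(1-y_2)}{\det\Sigma}}\;
 \sigma^{-2}\log\frac1\sigma\,\log\log\frac1\sigma .
\]
\end{corollary}

\begin{proof}
Let $g_0$ be the density at $y$. The rectangle $\{r^2\le t\}$ has area $8t\sqrt{v_1v_2}$. Hence $H=\int_0^a\rho(r^2<1/u)\dd u\sim8g_0\sqrt{v_1v_2}\log a$. Gaussian integration gives $Z\sim g_0\pi\sqrt{\det\Sigma}/a$. Finally, $a\log a\sim\sigma^{-2}\log(1/\sigma)$.
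\end{proof}

\subsection{Approximate samplers}

The orders in Theorem~\ref{thm:rates} persist for samplers that are only roughly correct, and only for one known predictive law.

\begin{theorem}
\label{thm:approx}
Suppose Assumption~\ref{ass:ball} holds, and fix $\Delta<1$. There is $C$ such that the following holds for all small $\sigma$. If a sampler's output is within total-variation distance $\Delta$ of $\mu^y$ whenever $p_\#\mu_0=\rho$, then
\[
 \sup_{p:\ p_\#\mu_0=\rho}\E_pW\ge\Wopt(\rho)/C .
\]
\end{theorem}

\begin{proof}
Assume that the supremum $\overline W$ is finite and apply Proposition~\ref{prop:reduction}(a). By \eqref{eq:tight} there is a constant $R$ such that $Z^{-1}\int_{\xi\le R}L\dd\rho\ge(1+\Delta)/2$. Then
\[
 \int_{\xi\le R}M_z(A)\,\rho(\mathrm dz)\ge\frac{1-\Delta}2Z,\qquad\rho(\xi\le R)\le CZ .
\]
So some $y'$ with $\xi(y')\le R$ has $M_{y'}(A)\ge1/C$. After multiplying the weighted test by a constant, we have
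\[
 M_{y'}(A)\ge1,\qquad\int M_z(A)\,\rho(\mathrm dz)\le CZ,\qquad\int T\dd\rho\le CZ\overline W .
\]
Let $\eta=1/20$ and $G=\{z:M_z(A)\le\eta\}$, so that $\rho(G^c)\le CZ$. Since $d(z,y')\le C|z-y'|^2\le C/h(z)$, inequality \eqref{eq:kl} gives $T\ge h/C$ on $G$.

If $\alpha<1$, use the small-ball bound to choose a constant $R'$ with $\rho(\xi\le R')\ge\rho(G^c)+Z$. On $\{\xi\le R'\}$ we have $h\ge a/C$. Hence $\int T\dd\rho\ge aZ/C$ and $\overline W\ge a/C$.

If $\alpha\ge1$, then $\int_{G^c}h\dd\rho\le CaZ=o(H)$. Thus $\int_Gh\dd\rho\ge H/2$ and $\overline W\ge H/(CZ)$, which settles $\alpha>1$.

If $\alpha=1$, put $\lambda=\frac12\log K$. By Lemma~\ref{lem:count} with $E_0=A$ and by \eqref{eq:middle}, at most $CK^{0.675}$ shells contain a point of $G$ with $T\le\lambda h$. Since $w_k\le C/K$, these shells contribute $o(H)$ to $H$. Therefore $\int T\dd\rho\ge\lambda H/4$ and $\overline W\ge H\log K/(CZ)$. In each case Theorem~\ref{thm:rates} finishes the proof.
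\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With Bernoulli access to a black-box forward map, the optimal work of exact posterior sampling has order $H(1+\Ent)/Z$. The factor $1/Z$ counts candidates, $H$ is the mean cost of recognizing a misfit whose scale is known, and $\Ent$ is the additional cost of not knowing that scale. Under a small-ball law, exactness costs at most a constant factor over any fixed total-variation accuracy.

Algorithm~\ref{alg:main} uses only the Bernoulli interface of \citet{DengYang2026}. It therefore applies unchanged with their Poisson-killing and lazy-series coins for elliptic resolvent problems, and the target is again the continuum posterior. Two questions remain open: the leading constant for $\alpha<1$, and whether the correction step can be implemented with little auxiliary computation.

\appendix

\section{Polynomial bounds and bounded unbiased estimators}
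\label{app:analytic}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Summing over the finitely many passing histories writes $s$ as a nonnegative combination of products of at most $n$ factors $z_j$ or $1-z_j$. If $u\in\mathbb C^J$ is within sup-norm distance $2/n$ of $\I$, then $|u_j|+|1-u_j|\le1+4/n$. Induction on the depth of the decision tree gives $|s(u)|\le(1+4/n)^n\le e^4$. Cauchy's estimates on polydiscs of radius $1/n$ prove the first assertion.

For $z\in D$, the same expansion gives $s(z+u)=\E_z[\ind_{\rm pass}\Lambda]$. Here $\Lambda$ is the product, over the calls made, of
\[
 1+\frac{u_j(X-z_j)}{z_j(1-z_j)},
\]
where $j$ is the component called and $X$ is the reply. Each factor has conditional mean one and conditional second absolute moment $1+|u_j|^2/\{z_j(1-z_j)\}$. Hence $\E_z\Lambda=1$ and $\E_z|\Lambda|^2\le e^{C_Dn|u|^2}$. The Cauchy--Schwarz inequality, applied to $\ind_{\rm pass}\Lambda$ and to $\ind_{\rm pass}(\Lambda-1)$, gives \eqref{eq:shift}. Cauchy's estimates on the polydisc of radius $n^{-1/2}$ then give \eqref{eq:deriv}.
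\end{proof}

The second proof combines two known devices: sampling a frequency from a Fourier representation, as in \citet{Barron1993}, and the Poisson product estimator of an exponential; see \citet{BeskosEtAl2006}.

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Fix $\omega\in\R^J$, and put $n=1+|\omega|^2$ and $\varrho_j=|1+\mathrm i\omega_j/n|\in[1,2]$. Independently for each $j$, draw $N_j\sim\Pois(n\varrho_j)$ and make $N_j$ calls of component $j$, with replies $X_{jl}$. Define
\[
 Y_\omega=\prod_{j=1}^J\Bigl\{e^{n(\varrho_j-1)}\prod_{l=1}^{N_j}\frac{1+\mathrm i\omega_jX_{jl}/n}{\varrho_j}\Bigr\}.
\]
The Poisson generating function gives $\E_zY_\omega=e^{\mathrm i\omega\cdot z}$. Each inner factor has modulus at most one, and $n(\varrho_j-1)\le\omega_j^2/(2n)$. Hence $|Y_\omega|\le e^{1/2}$. The mean number of calls is at most $2Jn$.

Write $\tilde g(x)=\int\hat g(\theta)e^{\mathrm i\theta\cdot x}\dd\theta$, and let $\varpi$ be the probability density on $\R^J$ proportional to $(1+|\theta|)^{-J-3}$. Integration by parts gives $|\hat g|\le C\|g\|_*\varpi$. Draw $\theta\sim\varpi$, put $\omega=\sqrt a\,\theta$, and return
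\[
 Y=\operatorname{Re}\Bigl\{\frac{\hat g(\theta)}{\varpi(\theta)}e^{-\mathrm i\omega\cdot y}Y_\omega\Bigr\}.
\]
Then $|Y|\le C\|g\|_*$ and $\E_zY=\tilde g(\sqrt a(z-y))=g(z)$. The mean cost is at most $2J\{1+a\int|\theta|^2\varpi(\theta)\dd\theta\}\le Ca$.
\end{proof}

\section{Small-ball estimates}
\label{app:ball}

All norms on $\R^J$ are equivalent. Assumption~\ref{ass:ball} therefore gives $\rho(r^2\le t)\le Ct^\alpha$ and $\rho(\xi^2\le at)\le Ct^\alpha$ for all $t>0$, with matching lower bounds for small $t$. The identities
\[
 Z=\int_0^\infty e^{-t}\rho(\xi^2\le t)\dd t,\qquad
 H=\int_0^a\rho(r^2<1/u)\dd u
\]
yield $Z\asymp a^{-\alpha}$ and the three orders of $H$ in \eqref{eq:regimes}. On $S_k$ we have $h<2^{k+1}$, and also $r^2\le2^{-k}$ if $k\ge1$. Thus $Hw_k\le C2^{(1-\alpha)k}$, which gives the bounds on $w_k$. Finally,
\begin{equation}
 \frac1Z\int_{\xi>R}L\dd\rho
 \le\frac1Z\int_{R^2}^\infty e^{-t}\rho(\xi^2\le t)\dd t
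 \le C\int_{R^2}^\infty e^{-t}t^\alpha\dd t ,
 \label{eq:tight}
\end{equation}
and the right side tends to zero as $R\to\infty$, uniformly in large $a$.

\end{document}
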